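# Memorizing and forgetting in quantum models over permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recently proposed quantum generative model over permutations smooths its data by running a lazy random transposition walk on the amplitudes of a state. The number of steps is a hyperparameter. We ask how far the measured samples move from the training data as this number grows. For the classical walk the distance increases gradually. We prove that for the quantum model it jumps. Suppose the holding probability exceeds $p_c\approx0.2032$ and the dataset has $(n!)^{o(1)}$ elements. Then the samples remain near-copies of training points for order $n\log n$ steps. Within a bounded number of further steps they turn into noise, following an explicit logistic law, and no number of steps gives anything in between. We determine the jump for every holding probability and every power $\beta>1$ of the amplitudes. The main tool is a two-sided estimate for the probability of each individual permutation under the walk, valid long before mixing.

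## I. Introduction

Probabilistic models over the symmetric group $\mathbb S_n$ are used for ranking and multi-object tracking. One established construction alternates *diffusion* by random transpositions with Bayesian *conditioning* [1, 2]. Belis *et al.* [3] showed how to apply both operations to the amplitudes of a quantum state, and proposed measuring that state to generate new data. Diffusion is the only operation that lets such a model produce a permutation outside its initial support, so the number $d$ of diffusion steps should control how much it generalizes.

A measurement, however, samples the *square* of the diffused function. Ref. [3] notes that this sharpens the distribution and may change the appropriate value of $d$. It does not ask whether an appropriate value exists. Can $d$ be tuned so that a sample keeps, say, half of a training permutation and changes the rest?

In this work we show that it cannot, unless the walk rarely stays put. Take holding probability $p=1/2$. The classical walk has displaced half of the objects after about $0.69\,n$ steps. The measured samples from a dataset of polynomial size differ from a training point in only $O(\log^2n)$ objects until about $0.72\,n\log n$ steps. The probability of such a near-copy then falls from 99% to 1% in about seven steps. The samples that replace the copies disagree with every training point on almost every object. Section III states these results in general, and Sec. IV derives the consequences for conditioning, cost and the choice of kernel. Every claim is proved in full, mostly in the appendices.

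The closest earlier work is by D'Adda and Provero [4]. Their partition function for an $\mathbb S_n$ gauge theory on the sphere is, up to normalization, the squared norm of our state for a single training point. A heuristic saddle-point analysis over Young diagrams led them to the variational problem (3) below, its transition lines and the constant $p_c$. Chapuy, Louf and Walsh [5] treated the same sum rigorously for the non-lazy walk after linearly many steps. Saloff-Coste and Zúñiga [6] showed that passing to continuous time can greatly delay $\ell^2$ mixing, which is a related effect. The law of the walk itself is well understood around its mixing time [7–9].

Our contribution is the behavior of the *sampled permutation*, at all times, for arbitrary data and all powers $\beta>1$, with the transition resolved to single steps. The proof uses the coupling between transpositions and random graphs [10, 11], together with a counting argument that erases steps from a path.

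## II. Fundamentals

### A. Diffusion of amplitudes

Fix $p\in(0,1)$ and write
$$\kappa=\frac{1-p}{p},\qquad M=\binom n2,\qquad \Lambda=n\log n .$$
Let $u$ be the uniform distribution on transpositions. The diffusion kernel is $q=p\,\delta_{\rm id}+(1-p)u$, and $h_d=q^{\star d}$ is the law of the walk after $d$ steps. Here $(f\star g)(\sigma)=\sum_xf(\sigma x^{-1})g(x)$.

The initial amplitudes are an arbitrary function $\psi\ge0$ whose support is a dataset $\mathcal D$ of size $N\geq1$. Our only assumption on the data is $\log N=o(\Lambda)$. For fixed $\beta>1$ we study
$$v_d=h_d\star\psi,\qquad \mu_d(\sigma)=\frac{v_d(\sigma)^\beta}{\|v_d\|_\beta^\beta}.\tag{1}$$
Norms use counting measure and limits are taken as $n\to\infty$. The letter $C$ denotes constants that depend only on $p$ and $\beta$.

*Encodings.* Both encodings of Ref. [3] have $\beta=2$. Amplitude encoding starts from $\psi=\delta_{\rm id}$, and Born encoding starts from the square root of the empirical distribution. Raising the amplitudes to the power $m$, as proposed there for finding modes, gives $\beta=2m$.

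### B. Novelty of a sample

We measure how new a sample is by its normalized Hamming distance to the data,
$$\Delta(\sigma)=\frac1n\min_{x\in\mathcal D}\#\{i:\sigma(i)\neq x(i)\},\tag{2}$$
which we call its *novelty*. For the classical walk started from one permutation, the expected novelty is $1-e^{-2(1-p)d/n}+o(1)$. It passes through every value between 0 and 1.

### C. Young subgroups

The length $|\sigma|$ is $n$ minus the number of cycles of $\sigma$. It equals the least number of transpositions with product $\sigma$. For a set partition $\Pi$ of $[n]$, let $\mathbb S_\Pi$ be the subgroup preserving each block. The *rank* and *density* of $\Pi$ are
$$R(\Pi)=\sum_{B\in\Pi}(|B|-1),\qquad \rho(\Pi)=\frac1M\sum_{B\in\Pi}\binom{|B|}2 .$$
They satisfy $\rho\le\binom{R+1}2/M$. One step of the walk lies in $\mathbb S_\Pi$ with probability $q(\mathbb S_\Pi)=p(1+\kappa\rho(\Pi))$.

## III. Sampling from the diffused model

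### A. The jump

*Intuition.* Consider the paths that confine all their transpositions to a given set of $yn$ positions. They have total probability about $p^d(1+\kappa y^2)^d$, spread over about $n^{yn}$ permutations. Taking a power $\beta>1$ penalizes this spreading. One therefore expects the novelty to maximize
$$\phi_A(y)=A\log(1+\kappa y^2)-y,\qquad A=\frac{\beta}{\beta-1}\,\frac d\Lambda,\tag{3}$$
over $y\in[0,1]$. Near zero the gain is quadratic and the loss is linear, so the maximizer can leave zero only by jumping.

Let $p_c\approx0.2032$ be the root in $(0,1)$ of $\log(1/p)=2(1-p)$. Define
$$\bar p=\max(p,p_c),\qquad y_c=\sqrt{\frac{1-\bar p}{\kappa\bar p}},\qquad A_c=\frac{y_c}{\log(1/\bar p)} .$$
Set $y(A)=\min\{1,A+\sqrt{A^2-1/\kappa}\}$ for $A\ge A_c$, and $y(A)=y_c$ for $A<A_c$. When $p\ge p_c$, both $y_c$ and $y(A)$ equal 1.

**Claim 1 (Logistic jump).** *There is a real number $d^*$, depending on $n$ and $\psi$, with*
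$$d^*=(1+o(1))\,\frac{\beta-1}{\beta}\,A_c\,n\log n,$$
*such that the following holds. Put*
$$w_d=\frac1{1+\bar p^{\,-\beta(d-d^*)}} .$$
*For every fixed $\varepsilon\in(0,y_c/2)$, uniformly over all $d\ge0$,*
$$\mu_d(\Delta\le\varepsilon)=w_d+o(1),\qquad \mu_d\big(|\Delta-y(A)|\le\varepsilon\big)=1-w_d+o(1).$$
(Proved in App. B.)

In particular, for $p\ge p_c$,
$$\sup_{d\ge0}\ \mu_d(\varepsilon<\Delta<1-\varepsilon)\longrightarrow0 .$$
This includes the whole lazy regime $p>1/2$ of Ref. [3]. The data affect neither the shape of the transition nor its location to leading order.

### B. The two phases

Call a sample *frozen* if it lies in $F=\{\Delta\le y_c/2\}$, and *melted* otherwise. Put
$$\xi=\kappa^2d^2/M,$$
which is $O(\log^2n)$ up to the jump. Frozen samples are much closer to the data than Claim 1 indicates.

**Claim 2 (Frozen samples are copies).** *Let $\beta\ge2$ and $d\le(1+o(1))d^*$, and condition on $F$.*

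1. *With probability $1-o(1)$, the sample differs from a training point in at most $C(\log^2n+\log N)$ objects.*
2. *Let $\psi=\delta_{\rm id}$. If $\beta=2$, the sample is within $o(1)$ in total variation of a product of $\mathrm{Poisson}(\xi)$ uniformly chosen disjoint transpositions. If $\beta>2$, it is the identity with probability $1-o(1)$.*

(Proved in App. C.)

Spectral models are designed to capture low-order marginals. Almost all of these are lost as soon as the samples melt.

**Claim 3 (Melted samples forget the marginals).** *Let $p\ge p_c$ and $d\ge(1-o(1))d^*$, and condition on $F^c$. Fix $k$. For all but $o(n^k)$ tuples of positions $(a_1,\dots,a_k)$, the objects $(\sigma^{-1}(a_1),\dots,\sigma^{-1}(a_k))$ occupying them are within $o(1)$ of uniform in total variation.* (Proved in App. C.)

### C. Size of individual amplitudes

These results rest on the fact that each amplitude is governed by one Young subgroup.

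**Claim 4 (Pointwise estimate).** *For $d\ge n\ge2$ and every $\sigma\in\mathbb S_n$,*
$$C^{-n}H_d(\sigma)\le h_d(\sigma)\le(Cd/n)^{2n}H_d(\sigma),\qquad H_d(\sigma)=\max_{\Pi:\ \sigma\in\mathbb S_\Pi}n^{-R(\Pi)}\,q(\mathbb S_\Pi)^d .$$
(Proved in App. A.)

For $d=O(n\log n)$ this determines $\log h_d(\sigma)$ up to $O(n\log\log n)$, while its natural scale is $n\log n$.

## IV. Consequences for using the model

### A. Conditioning

One might hope that observations pull the samples away from the initial data. In either encoding, an observation with fixed confidence $s<1$ multiplies the amplitudes by a function with values in $[c,1]$, for a constant $c>0$.

**Claim 5 (Soft observations preserve the gap).** *Insert $T=o(\Lambda)$ arbitrary such multiplications anywhere among the $d$ diffusion steps, and fix $\varepsilon>0$. With probability $1-o(1)$, the novelty is within $\varepsilon$ of $0$ or of $y(A)$. The first alternative holds if $d\le(1-\varepsilon)d^*$, and the second if $d\ge(1+\varepsilon)d^*$.*

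*Proof.* By positivity, the final unnormalized amplitudes lie between $c^Tv_d$ and $v_d$. The probability of any event therefore grows by a factor of at most $c^{-\beta T}=e^{o(\Lambda)}$. By Eq. (B3) and Lemma 2, the excluded events have probability $e^{-\Omega(\Lambda)}$ under $\mu_d$. ∎

For example, track a configuration that starts at the identity and follows the walk, with one observation per step and $n\ll T\ll n\log n$. The true configuration has displaced almost every object. The measured one has displaced $o(n)$ objects, whatever was observed.

### B. Scalability: success probability

For $\|\psi\|_2=1$, the block-encoding of $d$ diffusion steps succeeds with probability $p_s=\|v_d\|_2^2$. Ref. [3] gives the lower bound $(2p-1)^{2d}$ for $p>1/2$.

**Claim 6 (Success probability).** *Let $\beta=2$ and $p\ge p_c$. Uniformly in $d$,*
$$p_s=\max\{p^{2d},1/n!\}\,e^{o(\Lambda)} .$$
*If $\psi=\delta_{\rm id}$ and $w_d\to1$, then $p_s=(1+o(1))\,p^{2d}e^{2\xi}$.*

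*Proof.* Positivity and the triangle inequality give $N^{-1}\|h_d\|_2^2\le p_s\le N\|h_d\|_2^2$. Now use Lemmas 2 and 3, or Eq. (B4) if $d/\Lambda\to\infty$. The second statement follows from Eq. (C4) and $\mu_d(F)\to1$. ∎

For one training point, the first formula confirms the free energy predicted in Ref. [4]. It also shows that amplitude amplification needs $(n!)^{1/2+o(1)}$ rounds at any $d$ for which a constant fraction of the samples is melted.

### C. Choosing the kernel

Claim 1 shows how to recover intermediate samples. For $p<p_c$ the jump lands at $y_c<1$. The novelty then grows continuously and reaches 1 at $A=1/(2(1-p))$. Samples can therefore be made to concentrate at a prescribed novelty $y\in(0,1)$ exactly when $y\ge y_c$, that is, when
$$p\le\frac{y^2}{y^2+\kappa_c},\qquad \kappa_c=\frac{1-p_c}{p_c}\approx3.92 .$$
Changing half of the objects requires $p\lesssim0.06$. Changing a tenth requires $p\lesssim0.0025$.

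## V. Discussion

We have determined how the novelty of the samples depends on the diffusion time, and we close with three remarks.

*Laziness changes the model.* For the classical walk, the holding probability essentially rescales time. For diffused amplitudes it decides which values of the novelty can occur at all. The lazy kernels, which have the best guarantees on the success probability, give no intermediate values.

*The source of memorization.* Classical diffusion models also have a collapse transition, governed by competition between the training points [12]. The jump found here already occurs for one training point. It is caused by taking a power of the diffused function, and every fixed power above 1 produces it. Because it is a property of the state, a better preparation algorithm would not remove it.

*Limits of the analysis.* Our results are asymptotic, and the exponents carry relative errors of order $\log\log n/\log n$. They give no numerical prediction for the sizes $n=15$ to $30$ suggested in Ref. [3]. They also do not cover hard likelihoods, streams of $\Omega(n\log n)$ observations, or datasets of size $(n!)^{\Omega(1)}$.

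## References

1. R. Kondor, A. Howard and T. Jebara, *Multi-object tracking with representations of the symmetric group*, AISTATS (2007).
2. J. Huang, C. Guestrin and L. Guibas, *Fourier theoretic probabilistic inference over permutations*, J. Mach. Learn. Res. **10** (2009).
3. V. Belis, G. Crognaletti, M. Argenton, M. Grossi and M. Schuld, *Probabilistic modeling over permutations using quantum computers*, arXiv:2603.22401.
4. A. D'Adda and P. Provero, *Two-dimensional gauge theories of the symmetric group $S_n$ in the large-$n$ limit*, arXiv:hep-th/0110243.
5. G. Chapuy, B. Louf and H. Walsh, *Random partitions under the Plancherel–Hurwitz measure, high genus Hurwitz numbers and maps*, arXiv:2206.11315.
6. L. Saloff-Coste and J. Zúñiga, *Refined estimates for some basic random walks on the symmetric and alternating groups*, arXiv:0809.0688.
7. P. Diaconis and M. Shahshahani, *Generating a random permutation with random transpositions*, Z. Wahrsch. Verw. Gebiete **57** (1981).
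8. L. Teyssier, *Limit profile for random transpositions*, arXiv:1905.08514.
9. V. Jain and M. Sawhney, *Hitting time mixing for the random transposition walk*, arXiv:2410.23944.
10. N. Berestycki and R. Durrett, *A phase transition in the random transposition random walk*, arXiv:math/0403259.
11. O. Schramm, *Compositions of random transpositions*, arXiv:math/0404356.
12. G. Biroli, T. Bonnaire, V. de Bortoli and M. Mézard, *Dynamical regimes of diffusion models*, arXiv:2402.18491.
13. J. Dénes, *The representation of a permutation as the product of a minimal number of transpositions, and its connection with the theory of graphs*, Publ. Math. Inst. Hungar. Acad. Sci. **4** (1959).
14. P. Biane, *Some properties of crossings and partitions*, Discrete Math. **175** (1997).

## Appendix A: Details on the pointwise estimate

A *path* is a sequence $(\tau_1,\dots,\tau_d)$ of independent draws from $q$, with product $\pi=\tau_d\cdots\tau_1$. A path containing $J$ transpositions has probability $p^d(\kappa/M)^J$.

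Regard these transpositions as edges on $[n]$, and let $\Pi$ be the partition into connected components. Its blocks are the orbits of the group generated by the steps, so $|\pi|\le R(\Pi)$. For a set $E$ of paths, write $h_d[E](\sigma)=\Pr[\pi=\sigma,E]$. Put $t=\kappa d/M$.

### 1. Counting facts

**(F1)** At most $e^nn^\ell$ permutations have length at most $\ell$. This follows by setting $x=1/n$ in $\sum_\sigma x^{|\sigma|}=\prod_{i<n}(1+ix)$.

**(F2)** A permutation of length $\ell$ has at least $(n/2e)^\ell$ conjugates. Indeed, its centralizer has order at most $2^\ell(n-\ell)!$, and $n!/(n-\ell)!\ge(n/e)^\ell$.

**(F3)** A permutation of length $a$ with cycle lengths $m_i$ has exactly $a!\prod_im_i^{m_i-1}/m_i!$ factorizations into $a$ transpositions [13]. This number lies between $a!$ and $e^aa!$.

**(F4)** Given $\pi'$, the solutions $\pi$ of $|\pi|+|\pi^{-1}\pi'|=|\pi'|$ correspond to choices of a noncrossing partition of each cycle of $\pi'$ [14]. The $m$th Catalan number is at most $4^{m-1}$, so there are at most $4^{|\pi'|}$ solutions.

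### 2. Erasing steps

Let $E_{R,\rho}$ be the event that $\Pi$ has rank $R$ and density at most $\rho$. The erasure used below is the familiar operation of deleting an edge between two faces of a map.

**Lemma 1.** *For $0\le\ell\le R$,*
$$\Pr\big[|\pi|=\ell,\ E_{R,\rho}\big]\le(4e)^R\,t^{R-\ell}\,\frac{(\kappa d)^R}{R!}\,p^d(1+\kappa\rho)^d .$$

*Proof.* On $E_{R,\rho}$ exactly $R$ steps merge two components. Every other step is the identity or lies inside a current component. Choosing the merging times gives
$$\Pr[E_{R,\rho}]\le\binom dR(1-p)^R\big(p(1+\kappa\rho)\big)^{d-R}\le\frac{(\kappa d)^R}{R!}\,p^d(1+\kappa\rho)^d.\tag{A1}$$

Put $Y_i=\tau_{i-1}\cdots\tau_1$ and $\tilde\tau_i=Y_i^{-1}\tau_iY_i$. *Erasing* step $i$ means replacing it by the identity, which changes the product to $\pi\tilde\tau_i$. By induction, the $\tilde\tau_i$ generate the same group as the $\tau_i$.

Suppose $|\pi|<R$. Then some $\tilde\tau_i=(x\ x')$ joins two different cycles of $\pi$, since otherwise the orbits would be the cycles of $\pi$. Erasing this step increases the length of the product by one. Afterwards $x$ and $x'$ share a cycle, so they are connected by the remaining edges. The endpoints $Y_ix$ and $Y_ix'$ of the erased edge are then connected too. Hence $\Pi$ is unchanged.

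Starting from $|\pi|=\ell$, repeat this $a=R-\ell$ times by any fixed rule. We obtain a path in $E_{R,\rho}$ whose product $\pi'$ has length $R$. List the erased times as $i_1>\dots>i_a$. Performing the same erasures in this order shows that
$$\pi'=\pi\,\tilde\tau_{i_1}\cdots\tilde\tau_{i_a},$$
with each $\tilde\tau_i$ computed in the original path. Since $|\pi'|=|\pi|+a$, these transpositions form a minimal factorization of $\pi^{-1}\pi'$, and $\pi$ is one of the solutions counted in (F4).

The original path is determined by the new path, the set of erased times and this factorization: restore the steps in increasing order of time. By (F3) and (F4), each new path has at most
$$\binom da\,4^Re^aa!\le(4e)^Rd^a$$
preimages. Each preimage has $(\kappa/M)^a$ times its probability. Multiplying (A1) by $(4e)^Rt^a$ proves the lemma. ∎

The function $h_d[E_{R,\rho}]$ is constant on conjugacy classes. Divide the bound of Lemma 1 by the class size in (F2). Using $nt\le4\kappa d/n$ and $n^R/R!\le e^n$, we get for all $d\ge0$ and all $\sigma$
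$$h_d[E_{R,\rho}](\sigma)\le(C+Cd/n)^{2n}\,n^{-R}\,p^d(1+\kappa\rho)^d.\tag{A2}$$

### 3. Proof of Claim 4

For the upper bound, sum (A2) over the at most $n^3$ pairs $(R,\rho)$ realized by partitions with $\sigma\in\mathbb S_\Pi$.

For the lower bound, fix such a partition. The first $d-n$ steps all lie in $\mathbb S_\Pi$ with probability at least $q(\mathbb S_\Pi)^d$. On this event, the permutation still needed to reach $\sigma$ has some length $a\le R(\Pi)$. By (F3), the last $n$ steps supply it with probability at least
$$a!\,p^n(\kappa/M)^a\ge C^{-n}n^{-a}\ge C^{-n}n^{-R(\Pi)}. \qquad ∎$$

## Appendix B: Details on the jump

To prove a statement uniformly in $d$, it suffices to prove it along an arbitrary sequence $d=d(n)$. Passing to a subsequence, we assume $A\to A_\infty\in[0,\infty]$. We normalize $\max\psi=1$ and fix $x_0$ with $\psi(x_0)=1$. Write
$$\Lambda'=(1-1/\beta)\Lambda,\qquad z(y)=\frac{\kappa y^2}{1+\kappa y^2},$$
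so that $d=A\Lambda'$.

### 1. The variational problem

**Lemma 2.** *The set of maximizers of $\phi_A$ on $[0,1]$ is $\{0\}$ for $A<A_c$, is $\{0,y_c\}$ for $A=A_c$, and is $\{y(A)\}$ for $A>A_c$. Moreover, $y(A_c)=y_c$ and $z(y_c)=1-\bar p$.*

*Proof.* We have $\phi_A(0)=0$. For $y>0$, the value $\phi_A(y)$ has the sign of $A-y/\log(1+\kappa y^2)$. Put $P=1/(1+\kappa y^2)$, which decreases from 1 to $p$. The derivative of $y/\log(1+\kappa y^2)$ has the sign of $\log(1/P)-2(1-P)$. This is negative for $p_c<P<1$ and positive for $P<p_c$. The unique minimum is therefore at $P=\bar p$, that is, at $y=y_c$, and its value is $A_c$.

The derivative $\phi_A'(y)$ has the sign of $-(y^2-2Ay+1/\kappa)$. A positive maximizer must thus be the larger root of this quadratic, truncated at 1. ∎

### 2. The dominant paths

Assume $A_\infty<\infty$. Call a function *negligible* if its $\ell^\beta$ norm is at most $e^{-\eta\Lambda}\|h_d\|_\beta$ for some fixed $\eta>0$ and all large $n$. Let $G_y(\varepsilon)$ be the set of paths such that

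- $|\pi|\ge(y-\varepsilon)n$;
- the transpositions touch at most $(y+\varepsilon)n$ points;
- $|J-z(y)d|\le\varepsilon\Lambda$.

**Lemma 3.** *We have*
$$\|h_d\|_\beta=p^d\exp\{\Lambda'(\max\phi_{A_\infty}+o(1))\}.\tag{B1}$$
*For each $\varepsilon>0$, the paths lying in no $G_y(\varepsilon)$, with $y$ a maximizer of $\phi_{A_\infty}$, make a negligible contribution to $h_d$.*

*Proof.* Let $m=\lceil yn\rceil$. The paths inside $\mathbb S_m$ put mass $p^d(1+\kappa y^2+O(1/n))^d$ on at most $n^m$ points. Hölder's inequality gives the lower bound in (B1).

Next, sort the paths by their values of $R$, $\rho$, $J$ and $\ell=|\pi|$. There are polynomially many classes. For fixed real $\theta$, the $\ell^\beta$ norm of the contribution of one class is at most
$$p^d\exp\Big\{d\log(1+\kappa e^\theta\rho)-\theta J-\frac Rn\Lambda'-\frac{R-\ell}\beta\log n+o(\Lambda)\Big\}.\tag{B2}$$
To see this, note that replacing $\kappa$ by $\kappa e^\theta$ multiplies the weight $(\kappa/M)^J$ by $e^{\theta J}$. Apply (A2) with that parameter, and bound the support by (F1).

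Taking $\theta=0$ and using $\rho\le(R/n)^2+O(1/n)$ completes the proof of (B1). For any $\delta>0$, it also shows that a class is negligible unless $|R/n-y|\le\delta$ for a maximizer $y$, and $\ell\ge R-\delta n$. A path touches at most $2R$ points. If $A_\infty=0$, then $y=0$ and $J\le d=o(\Lambda)$, so we are done.

If $A_\infty>0$, compactness lets us require $|\rho-y^2|\le\delta$ as well. For $y=0$, the bound $2R$ again controls the touched points. For $y>0$, let $m$ be the size of the largest block. From $M\rho\le mR/2$ we get $m\ge(y-O(\delta))n$. The number of touched points is then at most
$$m+2(R-m+1)\le(y+O(\delta))n .$$

Finally, Hoeffding's lemma for a Bernoulli variable gives
$$\log(1+\kappa e^\theta y^2)\le\log(1+\kappa y^2)+\theta z(y)+\theta^2/8 .$$
If $|J-z(y)d|>\varepsilon\Lambda$, give $\theta$ the sign of $J-z(y)d$. The ratio of (B2) to (B1) is then at most
$$\exp\{-|\theta|\varepsilon\Lambda+d\theta^2/8+O(\delta\Lambda)\}.$$
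Choose $|\theta|$ small, and then $\delta$ smaller still. ∎

### 3. Adding the data

We have $\|v_d\|_\beta\ge\|h_d\|_\beta$ and $\|f\star\psi\|_\beta\le N\|f\|_\beta$. In particular, convolution with $\psi$ preserves negligibility.

**Lemma 4.** *The function $h_d[G_y(\varepsilon)]\star\psi$ vanishes on $\{\Delta>y+\varepsilon\}$ and is negligible on $\{\Delta<y-2\varepsilon\}$.*

*Proof.* The first statement follows from the bound on the touched points. Since $h_d$ is a class function, (F2) gives
$$\big(h_d[G_y(\varepsilon)]\star\psi\big)^\beta\le N^\beta\,\|h_d\|_\beta^\beta\,(n/2e)^{-(y-\varepsilon)n}$$
pointwise. By (F1), the set $\{\Delta<y-2\varepsilon\}$ has at most $Ne^nn^{(y-2\varepsilon)n}$ elements. Multiply the two bounds. ∎

Lemmas 3 and 4 together give, for each $\varepsilon>0$,
$$\mu_d\big(\Delta\text{ is farther than }\varepsilon\text{ from every maximizer of }\phi_{A_\infty}\big)\le e^{-\Omega(\Lambda)}.\tag{B3}$$

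*Very long times.* Let $q_0$ be the kernel with holding probability $1/n$. For $n>14$, $c\ge0$ and $j\ge\frac n2(\log n+c)$, it satisfies $n!\,\|q_0^{\star j}-1/n!\|_2^2\le4e^{-2c}$ ([7], with the constant from [6, Theorem 1.1]). By Cauchy–Schwarz, $n!\,q_0^{\star j}(\sigma)\to1$ uniformly in $\sigma$ and $j\ge3\Lambda$.

For large $n$, the kernel $q$ is a mixture of $\delta_{\rm id}$ and $q_0$, with weight at least $1-p$ on $q_0$. If $A_\infty=\infty$, the probability of using $q_0$ fewer than $3\Lambda$ times is $e^{-\Omega(d)}=o(1/n!)$. Hence, uniformly in $\sigma$,
$$n!\,h_d(\sigma)\to1,\qquad n!\,\mu_d(\sigma)\to1.\tag{B4}$$
By (F1), Eq. (B3) holds in this case too, with 1 as the only maximizer.

### 4. The effect of one more step

Let $O_d=\mu_d(F^c)/\mu_d(F)$ be the odds of a melted sample.

**Lemma 5.** *If $A\to A_c$, then $O_{d+1}/O_d\to\bar p^{\,-\beta}$.*

*Proof.* We first check that both phases have norm at least $e^{-o(\Lambda)}\|h_d\|_\beta$, so that negligible errors can be ignored in each. By (B1), $\|h_d\|_\beta=p^de^{o(\Lambda)}$. For $F$ it suffices to note that $v_d(x_0)\ge p^d$.

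For $F^c$, put $m=\lceil y_cn\rceil$. On $\mathbb S_mx_0$, Claim 4 gives
$$v_d\ge e^{-o(\Lambda)}n^{-m}p^d(1+\kappa y_c^2)^d .$$
At least $m!/2$ of these points lie outside $F$, because $|F|\le Ne^nn^{y_cn/2}$. Since $\phi_{A_c}(y_c)=0$, we obtain $\|v_d1_{F^c}\|_\beta\ge p^de^{-o(\Lambda)}$.

Now decompose by the number of transpositions. For a set $I$ of integers, define
$$V_d[I]=\sum_{j\in I}b_d(j)\,u^{\star j}\star\psi,\qquad b_d(j)=\binom djp^{d-j}(1-p)^j .$$
For small $\varepsilon$, let $I_0=\{j:0\le j\le\varepsilon\Lambda\}$ and $I_1=\{j:|j-(1-\bar p)d|\le\varepsilon\Lambda\}$. Apply Lemmas 3 and 4 with $\varepsilon/2$. For both $d'=d$ and $d'=d+1$, the difference $v_{d'}-V_{d'}[I_0]$ is negligible on $F$, and $v_{d'}-V_{d'}[I_1]$ is negligible on $F^c$. Moreover,
$$\frac{b_{d+1}(j)}{b_d(j)}=\frac p{1-j/(d+1)}=\begin{cases}p\,(1+O(\varepsilon)),&j\in I_0,\\ (p/\bar p)(1+O(\varepsilon)),&j\in I_1.\end{cases}$$
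All terms are nonnegative. One more step therefore multiplies $V_d[I_0]$ and $V_d[I_1]$ pointwise by these respective factors. Taking $\beta$th powers and letting $\varepsilon\to0$ proves the lemma. ∎

### 5. Proof of Claim 1

By (B3), $O_d\to0$ if $A_\infty<A_c$, and $O_d\to\infty$ if $A_\infty>A_c$. The first time $d_0$ with $O_{d_0}\ge1$ thus satisfies $d_0\sim A_c\Lambda'$. Lemma 5 shows that $O_{d_0}$ is bounded. Define $d^*=d_0+O(1)$ by
$$O_{d_0}=\bar p^{\,-\beta(d_0-d^*)} .$$

If $A_\infty\ne A_c$, the claim now follows from (B3) and the continuity of $y(A)$.

Suppose $A_\infty=A_c$. Lemma 5 holds along every sequence with $A\to A_c$, so it holds uniformly for the times between $d_0$ and $d$. Therefore
$$\log O_d=\beta\log(1/\bar p)\,(d-d^*)+o(1)\,|d-d_0| .$$
On any subsequence where $d-d_0$ is constant or tends to $\pm\infty$, this gives $\mu_d(F)=w_d+o(1)$. By (B3), the mass on $F$ concentrates at $\Delta=0$, and the mass on $F^c$ concentrates at $\Delta=y_c$. ∎

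## Appendix C: Details on the two phases

We keep the conventions of App. B.

### 1. Proof of Claim 2, part 1

Here $A_\infty\le A_c$. Thus $t\le C\log n/n$ and $\xi=Mt^2\le C\log^2n$, and negligible functions have norm $o(p^d)$. Also $\|v_d1_F\|_\beta\ge p^d$. By Lemmas 3 and 4, paths of rank above $\varepsilon n$ contribute negligibly to $v_d1_F$.

Take two independent paths with the same product. The first, followed by the reverse of the second, is a path of $2d$ steps with product $\mathrm{id}$. Its rank lies between the maximum and the sum of the two ranks. Apply Lemma 1 with $2d$ steps, $\ell=0$ and $\rho=\binom{R+1}2/M$. For an integer $L$, this gives
$$\big\|h_d[L<R\le\varepsilon n]\big\|_2^2\le p^{2d}\sum_{L<R\le2\varepsilon n}\left(\frac{16e^2\xi\,e^{t(R+1)}}R\right)^R .$$
The expression in parentheses is convex in $R$. It is at most $1/4$ at $R=L_0:=\lceil C_1\log^2n\rceil$ if the constant $C_1$ is large. It is also at most $1/4$ at $R=2\varepsilon n$ if $\varepsilon$ is small. Since $\beta\ge2$,
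$$\big\|h_d[L<R\le\varepsilon n]\big\|_\beta\le p^d2^{-L}\qquad(L\ge L_0).\tag{C1}$$

Choose $L=L_0+\lceil\log_2N\rceil$. After convolution with $\psi$, this contribution still has norm $o(p^d)$. The remaining paths touch at most $2L$ points. ∎

### 2. Proof of Claim 2, part 2

Let $\psi=\delta_{\rm id}$, $L=\lceil\log^3n\rceil$ and $f=h_d[R\le L]$. By (C1), $\|h_d1_F-f\|_\beta=o(p^d)$.

*Upper bounds.* Sequences of $k_B$ transpositions in the blocks $B$ can be placed among the $d$ times in at most $\prod_Bd^{k_B}/k_B!$ ways. The probability of given $\Pi$ and $\pi$ is therefore at most $p^d\prod_BW_B$. Here $W_B$ sums $t^k/k!$ over all sequences of $k$ transpositions that connect $B$ and have product $\pi|_B$, for all $k$.

If $\pi|_B$ has $c$ cycles, then $k\ge|B|+c-2$, because $c-1$ steps can be erased without disconnecting $B$. Put $\vartheta=(\log n)^8/n$. For $2\le|B|\le2L+1$ and large $n$,
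$$W_B\le\sum_{k\ge|B|+c-2}\frac1{k!}\left(t\binom{|B|}2\right)^k\le\vartheta^{|B|+c-2}.$$

Singletons have weight 1, and a pair fixed pointwise has weight $\cosh t-1$. The sum over all families of pointwise fixed blocks is thus at most
$$\exp\Big(M(\cosh t-1)+\sum_{b\ge3}n^b\vartheta^{2b-2}\Big)=e^{\xi/2+o(1)}.$$

Suppose $\sigma$ moves $s$ points, with $2\le s\le2L$. These points can be split into blocks in at most $s^s$ ways. A block with $s'\ge2$ moved points and $r$ fixed points has weight at most $\vartheta^{s'/2+2r}$. Summing over its fixed points costs a factor $\sum_r(n\vartheta^2)^r\le2$. Hence
$$f(\sigma)\le p^de^{\xi/2+o(1)}\big(4L\sqrt\vartheta\big)^s,\qquad \|f\|_2^2\le p^{2d}e^{2\xi+o(1)}.\tag{C2}$$
The second bound is the estimate for pointwise fixed blocks, applied to paths of $2d$ steps with product $\mathrm{id}$ and rank at most $2L$.

*Lower bound.* Let $d\ge\sqrt n$, and let $\sigma$ be a product of $i\le L/2$ disjoint transpositions. Count the paths that use each of these once, and use each of $k\le L/2$ further disjoint transpositions twice. There are $(1-o(1))\,(M^k/k!)\,d^{\,i+2k}2^{-k}$ such paths, uniformly in $i$ and $k$. Summing over $k$ and using $\xi=o(L)$ gives
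$$f(\sigma)\ge(1-o(1))\,p^de^{\xi/2}\,t^i.\tag{C3}$$
If $d<\sqrt n$, then $\xi\to0$. In that case we need (C3) only for $i=0$, where it follows from $f(\mathrm{id})\ge p^d$.

*Conclusion.* The Poisson law in the claim gives each such $\sigma$ probability $(1+o(1))e^{-\xi}t^{2i}$. By (C2) and (C3), the distribution $f^2/\|f\|_2^2$ is at least $1-o(1)$ times that law on a set carrying almost all of its mass. This proves the case $\beta=2$, and it also gives
$$\|h_d1_F\|_2^2=(1+o(1))\,p^{2d}e^{2\xi}.\tag{C4}$$
For $\beta>2$, the same bounds give
$$\sum_{\sigma\ne\mathrm{id}}\frac{f(\sigma)^\beta}{f(\mathrm{id})^\beta}\le2\sum_{s\ge2}\Big(n\big(4L\sqrt\vartheta\big)^\beta\Big)^s\longrightarrow0. \qquad ∎$$

### 3. Proof of Claim 3

If $A_\infty=\infty$, use (B4). Otherwise $A_c\le A_\infty<\infty$, and the only positive maximizer is 1.

Put $g=v_d1_{F^c}$. Its norm is at least $e^{-o(\Lambda)}\|h_d\|_\beta$, by (B3) if $A_\infty>A_c$ and by the proof of Lemma 5 if $A_\infty=A_c$. Take $I_1$ as in that proof, with $\bar p=p$. By Lemmas 3 and 4, $g$ is negligible outside $W=\{\Delta\ge3/4\}$, and $g-V_d[I_1]$ is negligible on $W$.

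A transposition changes $\Delta$ by at most $2/n$, so $u\star g=u\star v_d$ on $W$. For $j\in I_1$,
$$\frac{b_d(j-1)}{b_d(j)}=\frac j{\kappa(d-j+1)}=1+O(\varepsilon).$$
Consequently $u\star g\ge(1-O(\varepsilon))V_d[I_1]$ on $W$. Multiply by $g^{\beta-1}$ and sum, bounding the negligible terms by Hölder's inequality. Then let $\varepsilon\to0$. For $\nu=\mu_d(\cdot\mid F^c)$ we obtain
$$\mathbb E_{\tau\sim u}\sum_\sigma\nu(\sigma)^{1-1/\beta}\,\nu(\tau\sigma)^{1/\beta}\ge1-o(1).$$

Put $\gamma=\min(1/\beta,1-1/\beta)$. Any two distributions $P,Q$ satisfy
$$\sum P^{1-1/\beta}Q^{1/\beta}\le\Big(\sum\sqrt{PQ}\Big)^{2\gamma}\le\big(1-\|P-Q\|_{\rm TV}^2\big)^\gamma .$$
Hence $\mathbb E_\tau\|\nu-\tau\nu\|_{\rm TV}\to0$, where $\tau\nu$ is the left translate of $\nu$.

Now draw positions $a_1,\dots,a_k,b_1,\dots,b_k$ independently and uniformly. They are distinct with probability $1-o(1)$. By the triangle inequality, translation by $\prod_i(a_i\ b_i)$ changes $\nu$ by $o(1)$ in expected total variation. The laws of $(\sigma^{-1}(a_i))_i$ and $(\sigma^{-1}(b_i))_i$ are therefore at expected distance $o(1)$.

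Averaged over the $b_i$, the second law is exactly uniform on $[n]^k$. Convexity of total variation and Markov's inequality finish the proof. ∎
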